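# Cascades of ill-defined nodes and the number of well-defined partitions in dense two-community block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node is *well defined* if its edge density to its own community exceeds its edge density to any other. Darst, Reichman, Ronhovde and Nussinov computed the fraction $X_w$ of such nodes in the planted partition of an $N$-node stochastic block model. They argued that "cascades" of further misplacements are negligible while $m=N(1-X_w)$ is below one. We determine how far this range extends for two equal communities, edge probabilities bounded away from 0 and 1, and $m=N^{\beta+o(1)}$ with $0\le\beta<1$. The following statements hold with probability tending to one. If all ill-defined nodes are shifted simultaneously, one round suffices when $m\ll(N/\ln N)^{1/3}$, and this order is sharp. For $\beta<1/2$, the number of rounds increases by one across each of $\beta=1/3,\,3/7,\,7/15,\dots$, and the process ends in the only fully well-defined partition correlated with the planted one. For $\beta>1/2$ and mean edge probability $1/2$, the logarithm of the number of such partitions is $N(1-X_w)^2$, up to powers of $\ln N$. The same count holds at every mean edge probability for the correlated local optima of the Potts quality function.

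## I. Introduction

Community detection methods are commonly scored on random graphs with a planted answer. Such a score presumes that the graph reflects what was planted. In the stochastic block model (SBM) considered here, $N=2n$ nodes form two communities of size $n$. Pairs are joined independently, with probability $p_{\rm in}$ within a community and $p_{\rm out}$ across. Fluctuations leave some nodes more densely attached to the wrong community.

Darst, Reichman, Ronhovde and Nussinov (DRRN) [1] call these nodes *ill defined*. They compute the probability $X_w$ that a node is well defined when all nodes keep their planted positions. Moving an ill-defined node may, however, make other nodes ill defined. DRRN regard these *cascades* as negligible for $X_w>1-1/N$, simulate an iterated shifting of nodes, and ask whether cascades can be modelled. They also propose minimizing the number of ill-defined nodes as a form of community detection. This raises two questions. How much noise can be added before cascades appear? And for how long does well-definedness single out one partition?

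Much has since been learned about the number of errors. The point $m=N(1-X_w)\approx1$ is the exact recovery threshold [2,3]. Beyond it, the optimal error exponent is that of a one-node test [4], and local refinement attains it [5]. Analyses of repeated refinement, such as the recent one in [6], bound the errors remaining after logarithmically many rounds. They do not give the size of each round. The closest work on cascades is that of Coja-Oghlan, Cooley, Kang and Skubch [7]. They obtain the minimum bisection width of a sparse SBM by running Warning Propagation from the planted state, when the mean degrees satisfy $d_+-d_-\ge c\sqrt{d_+\ln d_+}$ for a large constant $c$. Continuous relaxations are known to have no spurious optima down to the exact recovery threshold [8].

Locally stable states have also been counted in spin glasses. Their *expected* number is known, with or without an external field [9,10], and second moment methods produce stable partitions of graphs with no planted structure [11,12]. We know of no determination of the *typical* number of stable partitions near a planted one.

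In this work we answer both questions for dense graphs with $m=N^{\beta+o(1)}$. For $\beta<1/2$ we find the size of each round of the cascade, including its constant, as a function of $X_w$ and $N$ (Theorem 1). We then show that the endpoint is the only well-defined partition correlated with the planted one (Theorem 2). The main result shows that the exponent $1/2$ cannot be improved. For $1/2<\beta<1$ and $p_{\rm in}+p_{\rm out}=1$, there are $\exp(N^{2\beta-1+o(1)})$ such partitions (Theorem 3). For Potts local optima the restriction on $p_{\rm in}+p_{\rm out}$ is not needed.

Several ingredients are borrowed. We use the gauge transformation of spin glass theory [13] and leave-one-out comparisons in the spirit of [14]. Lemma 4 is a rigorous form, with a logarithmic loss, of the "pseudogap" argument of Palmer and Pond [15] and Müller and Wyart [16]. The latter also argue that a pseudogap forces a collective response to a field. The transition at $\beta=1/2$ is analogous to the de Almeida–Thouless instability [17].

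## II. Outline

In Sec. III we express well-definedness in spin variables. Section IV follows the cascade round by round. In Sec. V we reduce the problem to the weakly attached nodes. Section VI bounds the distance between well-defined partitions, and Sec. VII proves the lower bound on their number. We translate the results into noise thresholds in Sec. VIII and conclude in Sec. IX. Standard estimates are collected in the Appendix.

## III. Edge densities as local fields

Throughout, $p_0>0$, $\beta\in[0,1)$ and $\delta\in(0,1/2)$ are fixed, $N\to\infty$, and
$$p_{\rm in},p_{\rm out}\in[p_0,1-p_0],\qquad m=N(1-X_w)=N^{\beta+o(1)}.\tag{1}$$
Positive constants $c,C$ depend only on $p_0,\beta,\delta$. "W.h.p." means with probability tending to one. We set
$$\ell=\ln N,\qquad h_0=\frac{\sqrt N}{\ell},\qquad \bar m=m+\ell,\qquad \chi=m\sqrt{\frac{2\ln(N/m)}{N}}=N^{\beta-1/2+o(1)}.$$

The planted labels $\sigma\in\{\pm1\}^N$ are uniform subject to $\sum_v\sigma_v=0$. We condition on them, except in the last step of Sec. VII. A vector $x\in\{\pm1\}^N$ encodes the partition that gives node $v$ the label $\sigma_vx_v$. The planted partition is thus $\mathbf 1$, and $x^-=\{v:x_v=-1\}$ is the set of misplaced nodes. We call $x$ *correlated* if $|x^-|\le(1/2-\delta)N$.

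Let $A$ be the adjacency matrix, $p=(p_{\rm in}+p_{\rm out})/2$ and $\omega=1/\sqrt{p(1-p)}$. Define $J_{vv}=0$ and
$$J_{uv}=\omega\,\sigma_u\sigma_v(A_{uv}-p),\qquad M_v=(J\mathbf 1)_v,\qquad s_v(x)=x_v(Jx)_v,\qquad H(x)=\tfrac12x^{T}Jx.$$
The couplings $J_{uv}$, $u<v$, are independent, satisfy $c\le|J_{uv}|\le\omega$, and have the common mean $\theta=\omega(p_{\rm in}-p_{\rm out})/2$. We call $M_v$ the *margin* and $s_v$ the *stability* of $v$. Up to an increasing affine map, $H$ is the Potts quality function with null density $p$ [18]. Moving node $v$ changes $H$ by $-2s_v$.

Suppose that $v$ has $k_{\rm in}$ edges to the $a$ other members of its community and $k_{\rm out}$ edges to the $b$ remaining nodes. The DRRN criterion is $k_{\rm in}/a>k_{\rm out}/b$. With $d_v=k_{\rm in}+k_{\rm out}$, it reads $k_{\rm in}-k_{\rm out}>d_v(a-b)/(N-1)$. That is, *$v$ is well defined in $x$ exactly when*
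$$s_v(x)>e_v\,[\sigma_vx_v(\sigma\cdot x)-1],\qquad e_v=\omega\Big(\frac{d_v}{N-1}-p\Big).\tag{2}$$
Note that $|\sigma\cdot x|\le2|x^-|$.

Let $\mathcal W$ be the set of correlated partitions in which every node is well defined. These are the correlated zero-energy states of DRRN. Let $\mathcal P$ be the set of correlated Potts local optima, meaning that $s_v(x)\ge0$ for every $v$.

We need two estimates, both proved in the Appendix. First, $\theta>0$ and $\theta^2N\sim2(1-\beta)\ell$. If $g$ is the sum of $J_{vu}$ over a fixed set of $N-O(N^{1-c})$ nodes $u$, then $g$ lies in a translate of $\omega\mathbb Z$. Uniformly over points $j$ of that lattice with $|j|\le6h_0$,
$$P[g=j]\sim\omega\chi/N,\qquad P[g\le j]\sim m/N.\tag{3}$$
So $\chi$ is the expected number of nodes per unit margin near zero.

Second, put $M_0=(1-\delta)\theta N$. For some $N_0=N^{1-c}$, there is an event $\Omega$ of probability $1-O(N^{-10})$ on which
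$$\|J-EJ\|\le C\sqrt N,\qquad \|J_{UU}\|\le C\sqrt{|U|\ell}\ \text{ for every node set }U,\tag{4}$$
$$\|e\|_2\le C,\qquad \|e\|_\infty\le C\sqrt{\ell/N},\tag{5}$$
$$\#\{v:M_v\le M_0+4\omega\}\le N_0,\qquad \#\{v:M_v\le h_0\}\le C\bar m.\tag{6}$$

## IV. The rounds of a cascade

Start from the planted partition. In each round, move all ill-defined nodes simultaneously to the other community. Let $Z_k$ be the number of nodes moved in round $k$, and define
$$m_1=m,\qquad m_{k+1}=\chi\sqrt{8m_k/\pi}.\tag{7}$$

**Theorem 1.** *Assume (1) with $\beta<1/2$. Fix $k\ge1$ and suppose that $m_j\to\infty$ for all $j<k$.*

*(a) If $m_k\to\infty$, then $Z_k/m_k\to1$ in probability.*

*(b) If $m_k\to\mu<\infty$, then $Z_k$ converges in law to a Poisson variable of mean $\mu$, and w.h.p. the partition reached after round $k$ belongs to $\mathcal W\cap\mathcal P$.*

*Proof.* We first study the iteration $x^0=\mathbf 1$, $x^{j+1}=\operatorname{sgn}(Jx^j)$, with $\operatorname{sgn}0=1$. Let $\mathcal Z_j$ be the set where $x^j$ and $x^{j-1}$ differ. The induction hypothesis at stage $k\ge0$ is that, in probability,
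$$\min_v|(Jx^j)_v|\to\infty\quad(j<k),\qquad |\mathcal Z_j|/m_j\to1\quad(1\le j\le k),$$
where $m_1,\dots,m_k\to\infty$. It is empty for $k=0$. Since $\chi\to0$, all these $m_j$ are at most $m$.

For $t=1,\dots,4$, say that a coupling matrix lies in $\mathcal G_t$ if its iteration satisfies
$$\min_v|(Jx^j)_v|>(4-t)L\quad(j<k),\qquad \big||\mathcal Z_j|-m_j\big|\le tm_j/L\quad(1\le j\le k).$$
Let $L\to\infty$ so slowly that $J\in\mathcal G_1$ w.h.p., $L\le\ell$, and $L^2=o(m_j)$ for $1\le j\le k$.

Fix $r$ and a set $U$ of $r$ nodes. Let $J^U$ be $J$ with $U$ deleted, and let $x^{j,U}$ be its iteration. For $v\in U$ put $f_v^j=\sum_{u\notin U}J_{vu}x_u^{j,U}$. While the two iterations agree outside $U$, their fields differ by at most $\omega r<L$. Induction on $j$ therefore gives two implications.

- If $J\in\mathcal G_t$ with $t\le3$, then $J^U\in\mathcal G_{t+1}$.
- If $J^U\in\mathcal G_2$ and $|f_v^j|>2L$ for all $v\in U$ and $j<k$, then $J\in\mathcal G_3$.

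In both cases the iterations agree outside $U$ through step $k$.

Condition on a matrix $J^U\in\mathcal G_4$. The vectors $(f_v^0,\dots,f_v^k)$, $v\in U$, are then independent. Write $f_v^j=g+t^j$, where $g$ is the contribution of the nodes that do not move through step $k$. Only $O(m)$ nodes move, so $|t^j|\le Cm\le h_0$. Also $g$ is independent of the $t^j$. By (3),
$$P[\,|f_v^j|\le b\,]\le C(b+1)\chi/N\qquad(0\le b\le h_0).\tag{8}$$

For $k\ge1$, the signs of $f_v^k$ and $f_v^{k-1}$ differ for $|t^k-t^{k-1}|/\omega+O(1)$ lattice values of $g$. The variable $t^k-t^{k-1}$ is a sum of bounded independent terms. Its variance is $(4+o(1))m_k$ and its mean is $O(\theta m_k)=o(\sqrt{m_k})$. By the central limit theorem its mean absolute value is asymptotic to $\sqrt{8m_k/\pi}$. Hence
$$P[\operatorname{sgn}f_v^k\ne\operatorname{sgn}f_v^{k-1}]\sim m_{k+1}/N.\tag{9}$$
By (3), this also holds for $k=0$ with $\operatorname{sgn}f_v^{-1}=1$.

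The event $\min_{j\le k}|f_v^j|\le2L$ has probability $O(L\chi/N)=o(m_{k+1}/N)$. Outside it, and when the iterations agree, the sign change in (9) is equivalent to $v\in\mathcal Z_{k+1}$. The two implications, together with $P[J^U\in\mathcal G_2]\ge P[J\in\mathcal G_1]\to1$, now give
$$P[U\subset\mathcal Z_{k+1},\ J\in\mathcal G_3]\sim(m_{k+1}/N)^r$$
uniformly in $U$. Thus the $r$th factorial moment of $|\mathcal Z_{k+1}|\,1_{\mathcal G_3}$ is asymptotic to $m_{k+1}^r$. This gives concentration if $m_{k+1}\to\infty$, and the Poisson limit if $m_{k+1}\to\mu$.

Summing (8) over $v$, with $r=1$ and $\chi\to0$, shows that $\min_v|(Jx^k)_v|\to\infty$ in probability. This completes the induction. In the Poisson case, $\|Jx^{k+1}-Jx^k\|_\infty\le2\omega|\mathcal Z_{k+1}|$ is bounded in probability, so $\min_vs_v(x^{k+1})\to\infty$.

Finally, by (5), the right side of (2) is of order $(m+1)\sqrt{\ell/N}\to0$ along the trajectory, while all stabilities diverge in absolute value. So w.h.p. the ill-defined nodes are those with $s_v<0$, and the iteration coincides with the shifting process. ∎

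## V. Reduction to the weakly attached nodes

We first show that stable partitions stay close to the planted one.

**Lemma 1.** *On $\Omega$, let $x$ be correlated and satisfy $s_v(x)\ge-|e_v|(2|x^-|+1)$ for all $v\in x^-$. Then $|x^-|\le C\bar m$, and*
$$\#\{v:|(Jx)_v-M_v|\ge h_0/2\}\le\nu:=C\ell^3\bar m^2/N.\tag{10}$$

*Proof.* Put $Y=x^-$. For $v\in Y$ the hypothesis gives
$$M_v\le2(J1_Y)_v+3|e_v||Y|.$$
By (5) and the first bound in (4), the right side differs from $2\theta|Y|$ by a quantity whose mean square over $Y$ is at most $CN$. Half of $Y$ therefore has $M_v\le(1-2\delta)\theta N+C\sqrt N\le M_0$. By (6), $|Y|\le2N_0$.

By (5) and the second bound in (4), the right side itself has mean square at most $C|Y|\ell$. Half of $Y$ thus has $M_v\le C\sqrt{N_0\ell}\le h_0$, and (6) gives $|Y|\le C\bar m$.

Let $X$ be the set in (10). Applying (4) to $X\cup Y$ gives $|X|h_0^2\le C(|X|+\bar m)\ell\bar m$. Since $\ell\bar m=o(h_0^2)$, the bound follows. ∎

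Call $S=\{v:M_v\le M_0\}$ the set of *weak* nodes. Define
$$\mathcal C=\{x:x^-\subset S\},\qquad \mathcal L=\{y\in\mathcal C:\ s_v(y)\ge0\text{ for all }v\in S\}.$$
Let $x^*$ maximize $H$ on $\mathcal C$, so that $x^*\in\mathcal L$. Ties are always broken by a fixed ordering of $\{\pm1\}^N$. With $Y=x^-$,
$$H(x)-H(\mathbf 1)=-2\sum_{v\in Y}M_v+2\,1_Y^TJ1_Y,\qquad (Jx)_v=M_v-2(J1_Y)_v.\tag{11}$$
Hence $\mathcal L$ and $x^*$ depend only on the *reduced data*: the set $S$, the couplings within $S$, and the margins of the nodes of $S$. Lemma 1 applies to every member of $\mathcal W\cup\mathcal P\cup\mathcal L$.

The advantage of the reduction is that one or two margins can be varied while everything else is held fixed.

**Lemma 2.** *Let $U$ be a fixed set of one or two nodes. There is a $\sigma$-field $\mathcal F_U$ that determines $S\setminus U$, the margins on $S\setminus U$, and the couplings within $S\cup U$. Given $\mathcal F_U$, the margins $M_v$, $v\in U$, are independent. On an event $\mathcal E_U\in\mathcal F_U$ of probability $1-O(N^{-10})$,*
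$$P[M_v=j\mid\mathcal F_U]\sim\omega\chi/N$$
*uniformly over lattice values $|j|\le5h_0$.*

*Proof.* Reveal the couplings that do not touch $U$. They determine
$$S'=\Big\{u\notin U:\ \sum_{z\notin U}J_{uz}\le M_0+2\omega\Big\}.$$
Then reveal the couplings between $U$ and $S'\cup U$. This defines $\mathcal F_U$. Nodes outside $S'\cup U$ are not weak, whatever the remaining couplings are, and the margins on $S'$ are known.

Let $\mathcal E_U$ be the event that $|S'|\le N_0$ and that the revealed part of each $M_v$, $v\in U$, has absolute value at most $h_0$. Its probability is as claimed, by (6) and Hoeffding's inequality. The unrevealed parts are independent sums to which (3) applies. ∎

## VI. Distances between well-defined partitions

Let $D$ be the largest Hamming distance from $x^*$ to a member of $\mathcal W\cup\mathcal P\cup\mathcal L$.

**Lemma 3.** *Under (1), $\;E[D]\le C\ell^3\bar m^2/N+C\ell^2(\chi+\chi^2)$.*

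*Proof.* For $h\ge1$ let $n(h)$ count the nodes with $|M_v|\le h_0$ and $s_v(x^*)\le h$. Such nodes are weak, so their stabilities are also nonnegative.

Take $|U|\le2$. When $U\subset S$, Eq. (11) shows that $x^*$ is one of $2^{|U|}$ vectors determined by $\mathcal F_U$, namely the maximizers with prescribed values on $U$. If all nodes of $U$ are counted by $n(h)$, then $(M_v)_{v\in U}$ lies in one of $2^{|U|}$ boxes of side $2h$ determined by $\mathcal F_U$. Lemma 2 gives $E[n(h)^2]\le C(\chi h+\chi^2h^2)$. Summing over powers of two, we find that $\kappa=\sup_{1\le h\le h_0}n(h)/h$ satisfies
$$E[\kappa^2]\le C\ell(\chi+\chi^2).$$

Now work on $\Omega$. Let $y\in\mathcal W\cup\mathcal P\cup\mathcal L$ differ from $x^*$ on a nonempty set $T$. By Lemma 1, $|T|\le C\bar m$. For $v\in T$ we have $s_v(y)\ge-\gamma$, where $\gamma=C\bar m\sqrt{\ell/N}$ bounds the right side of (2). Therefore
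$$s_v(x^*)=x_v^*\,(J(x^*-y))_v-s_v(y)\le|(J(x^*-y))_v|+\gamma.$$
By (4), half of $T$ has $s_v(x^*)\le h:=C\sqrt{|T|\ell}+\gamma$, and $1\le h\le h_0/2$.

Any such node with $|M_v|>h_0$ is counted in (10) for $x^*$. Thus $|T|/2\le\nu+\kappa h$, which implies $|T|\le C(\nu+\gamma^2+\ell\kappa^2)$. Take expectations, using $D\le N$ outside $\Omega$. ∎

**Theorem 2.** *Assume (1) with $\beta<1/2$. W.h.p. $\mathcal W=\mathcal P$, and this set consists of a single partition, the endpoint of the cascade.*

*Proof.* Lemma 3 gives $E[D]\to0$, so w.h.p. $\mathcal W\cup\mathcal P\subset\{x^*\}$. For existence, solving (7) gives
$$m_k=N^{\,2\beta-1+(1-\beta)2^{1-k}+o(1)},\tag{12}$$
which tends to zero for large $k$. Every subsequence has a further subsequence along which each $m_k$ converges in $[0,\infty]$. Apply Theorem 1(b) at the first $k$ with a finite limit. ∎

## VII. A lower bound on the number of well-defined partitions

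**Theorem 3.** *Assume (1) with $1/2<\beta<1$. W.h.p. both $\ln|\mathcal P|$ and the Hamming diameter of $\mathcal P$ lie between*
$$(\ln N)^{-20}\,N(1-X_w)^2\qquad\text{and}\qquad(\ln N)^{6}\,N(1-X_w)^2.$$
*The upper bounds also hold for $\mathcal W$. If $p_{\rm in}+p_{\rm out}=1$, then so do the lower bounds.*

In this range $\chi^2$ is of order $\ell m^2/N$, and Lemma 3 reads
$$E[D]\le C\ell^2\chi^2.\tag{13}$$
A Hamming ball of radius $r$ has at most $(N+1)^r$ points. The upper bounds therefore follow from Markov's inequality. For the same reason, both lower bounds follow once we find $\frac12\exp(\chi^2/\ell^{19})$ partitions.

The plan is to add a random field to $H$ and select the best member of $\mathcal L$, while keeping $\mathcal L$ itself unchanged. As the margin of a node is raised, its selected label must switch. The switch is caused either by a change in energy or by a state entering or leaving $\mathcal L$. The second mechanism produces barely stable nodes, and we will show that these are scarce. So the first mechanism dominates, and the selected state correlates strongly with the field. This is impossible if $\mathcal L$ is small.

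### A. Barely stable nodes are scarce

**Lemma 4.** *On $\Omega$, every $y\in\mathcal C$ with $H(y)\ge H(x^*)-\Delta$ satisfies, for all $h\ge1$,*
$$\#\{v\in S:s_v(y)\le h\}\le C\ell\,(h^2+\Delta^{2/3}).$$

*Proof.* Take disjoint sets $U_1,U_2$ of $k$ such nodes each, and put $B_{uv}=y_uy_vJ_{uv}$. Moving all nodes of a set $T\subset U_1\cup U_2$ keeps us in $\mathcal C$ and changes $H$ by $2\,1_T^TB1_T-2\sum_{v\in T}s_v(y)$. Hence
$$1_T^TB1_T\le h|T|+\Delta/2.\tag{14}$$

Let $\alpha=c_1/\ell$ with $c_1$ small. We may assume that $\alpha k\ge1$. Form $T_1$ by keeping each node of $U_1$ independently with probability $\alpha$. Put $b_v=\sum_{u\in T_1}B_{uv}$ and $Q=\{v\in U_2:b_v>0\}$. Form $T_2$ by keeping each node of $Q$ independently with probability $\alpha$, and let $T=T_1\cup T_2$. Using $2\max(b,0)=|b|+b$,
$$E[1_T^TB1_T]=\alpha\sum_{v\in U_2}E|b_v|+\alpha^2\Big(1_{U_2}^TB1_{U_1}+1_{U_1}^TB1_{U_1}+E[1_Q^TB1_Q]\Big).$$

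Each $b_v$ has variance at least $c\alpha k$ and fourth central moment at most $C(\alpha k)^2$. Hölder's inequality gives $E|b_v|\ge\frac12E|b_v-Eb_v|\ge c\sqrt{\alpha k}$. By (4), the bracket has absolute value at most $Ck^{3/2}\sqrt\ell$. For small $c_1$, the whole expectation is therefore at least $c(\alpha k)^{3/2}$.

Since $E|T|\le2\alpha k$, Eq. (14) yields $\alpha k\le C(h^2+\Delta^{2/3})$. ∎

### B. Response to a random field

Set
$$h=\chi/\ell^2,\qquad \eta=\chi/\ell^8,$$
so that $1\ll\eta\ll h\ll h_0$. Let $\xi\in\{\pm1\}^N$ be uniform and independent of the graph. Let $y$ maximize $H(y)+\eta\,\xi\cdot y$ *over $\mathcal L$*.

Comparison with $x^*$ gives $H(y)\ge H(x^*)-2\eta D$. By (13) and Jensen's inequality, $E[(\eta D)^{2/3}]\le Ch^2$. Lemma 4 then gives
$$E\,\#\{v\in S:s_v(y)\le h\}\le C\ell h^2.\tag{15}$$

Fix a node $v$, and condition on $\mathcal F_{\{v\}}$ and on $(\xi_u)_{u\ne v}$. We follow $y$ as $M_v=j$ runs through the lattice values with $|j|\le5h_0$. All intervals below consist of such values, and $v$ is weak for each of them.

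Let $\mathcal K_\pm$ be the set of $x$ with $x^-\subset S\cup\{v\}$, $x_v=\pm1$, and $s_u(x)\ge0$ for all $u\in S\setminus\{v\}$. Put $b(x)=2(J1_{x^-})_v$. By (11) and Lemma 2, neither $\mathcal K_\pm$ nor $b$ depends on $j$. Moreover $s_v(x)=\pm(j-b(x))$ on $\mathcal K_\pm$. So $\mathcal L$ is the union of
$$\mathcal L_+(j)=\{x\in\mathcal K_+:b(x)\le j\},\qquad \mathcal L_-(j)=\{x\in\mathcal K_-:b(x)\ge j\}.\tag{16}$$

Up to a term independent of $x$, the objective equals $(j+\eta\xi_v)x_v+a(x)$, where $a$ depends on neither $j$ nor $\xi_v$. Let $a_\pm(j)$ be the maximum of $a$ over $\mathcal L_\pm(j)$, or $-\infty$ if that set is empty. The two sets are never both empty, because $x^*\in\mathcal L$. Define
$$G(j)=j+\tfrac12[a_+(j)-a_-(j)].$$
By (16), $a_+$ is nondecreasing and $a_-$ is nonincreasing, so $G(j)-j$ is nondecreasing. The label $y_v$ is the sign of $G(j)+\eta\xi_v$ whenever that quantity is nonzero. In particular, $y_v=\xi_v$ if $|G(j)|<\eta$.

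Call $v$ *responsive* if $\mathcal E_{\{v\}}$ holds and at least $\eta/\omega$ values of $j$ satisfy $|G(j)|<\eta$. This property is determined by the conditioning.

**Lemma 5.** *The expected number of nodes that are not responsive is $o(N)$.*

*Proof.* We may assume $\mathcal E_{\{v\}}$. There are two ways to fail.

*(i) The label does not switch in the window.* Suppose that $G<-\eta$ throughout $[h_0,2h_0]$, or that $G>\eta$ throughout $[-2h_0,-h_0]$. With conditional probability at least $c\chi h_0/N$, we then have $v\in S$, $|M_v|\ge h_0$ and $y_v\ne\operatorname{sgn}M_v$. Since $s_v(y)\ge0$, such a node is counted in (10). The expected fraction of nodes of type (i) is therefore at most $C\nu/(\chi h_0)=o(1)$.

If (i) does not occur, monotonicity of $G(j)-j$ provides $j_0$ with $|j_0|\le3h_0$ and
$$G(j_0-\omega)<0\le G(j_0).$$
Let $j_-$ and $j_+$ be the extreme lattice points of $I=[j_0-2\eta,j_0+2\eta]$.

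*(ii) One of $a_\pm$ is not constant on $I$.* Suppose that $a_+(j_+)>a_+(j_-)$, and take $j\in[j_0+2\eta,j_0+h/2]$. Then $G(j)\ge2\eta$, so $y_v=1$ and $a(y)=a_+(j)>a_+(j_-)$. Thus $y\notin\mathcal L_+(j_-)$, which means $b(y)>j_-$. It follows that $s_v(y)=j-b(y)<h$.

Suppose instead that $a_-(j_-)>a_-(j_+)$, and take $j\in[j_0-h/2,j_0-2\eta]$. Then $G(j)<-\eta$, so $y_v=-1$ and $y\notin\mathcal L_-(j_+)$. Hence $s_v(y)=b(y)-j<j_+-j<h$.

In either case, $v$ is counted in (15) with conditional probability at least $c\chi h/N$. The expected fraction of nodes of type (ii) is at most $C\ell h^2/(\chi h)=C/\ell$.

In the remaining case $a_\pm$ are constant on $I$. They are finite there because $G$ changes sign. So $G(j)=j-j_0+G(j_0)$ on $I$, with $0\le G(j_0)<\omega$, and $v$ is responsive. ∎

### C. Counting the stable states

Let $K=\exp(\chi^2/\ell^{19})$ and $P_K=P[\,|\mathcal L|\le K\,]$. We show that $P_K\to0$. Consider the set
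$$R=\{v\in S:\ \text{at most }K\text{ members }x\text{ of }\mathcal L\text{ have }x_v=1\},$$
which does not depend on $\xi$. We bound $E\sum_{v\in R}\xi_vy_v$ in two ways.

If $v\notin S$, then $\mathcal L$ equals the set $\mathcal K_+$ associated with $v$. Since $E|S|=o(N)$, the expected number of nodes with $|\mathcal K_+|\le K$ is at least $(P_K-o(1))N$. By Lemma 5, this remains true if we count only responsive nodes.

For such a node, Lemma 2 shows that $|M_v|\le5h_0$ and $|G(M_v)|<\eta$ with conditional probability at least $c\chi\eta/N$. In that event $y_v=\xi_v$. Also $v\in R$, because $\mathcal L_+(j)\subset\mathcal K_+$. In every other event $\xi_vy_v$ has nonnegative average over $\xi_v$, since raising $\xi_v$ cannot lower $y_v$. Therefore
$$E\sum_{v\in R}\xi_vy_v\ge c\,\chi\eta\,(P_K-o(1)).\tag{17}$$

On the other hand, at most $NK$ members of $\mathcal L$ take the value $+1$ somewhere on $R$. So $\mathcal L$ has at most $NK+1$ distinct restrictions to $R$. Each lies within Euclidean distance $2\sqrt D$ of the restriction of $x^*$. For any $k$ vectors $z$ of norm at most $r$, the subgaussian maximal inequality [19] gives $E\max_z\xi\cdot z\le r\sqrt{2\ln k}$. With (13),
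$$E\sum_{v\in R}\xi_vy_v\le\sqrt{8E[D]\ln(NK+1)}\le C\chi\eta/\sqrt\ell.\tag{18}$$

Equations (17) and (18) give $P_K\to0$. *Thus $|\mathcal L|>K$ w.h.p.*

### D. Return to the full graph

Now let $y$ be a uniformly random member of $\mathcal L$, chosen using only the reduced data and independent randomness. Put $Y=y^-$. We show that w.h.p. $y\in\mathcal P$, and that w.h.p. $y\in\mathcal W$ when $p=1/2$. By Markov's inequality, at least half of $\mathcal L$ then has the same property w.h.p., which proves Theorem 3.

We must check the nodes outside $S$. Fix $u,u'$ in the same planted community. Condition on the independent randomness, on the sums $J_{uz}+J_{u'z}$ for $z\ne u,u'$, and on all couplings that touch neither node. This fixes $M_z$ for every $z\ne u,u'$. It therefore fixes the value that $Y$ takes on the event $u,u'\notin S$.

The differences $J_{uz}-J_{u'z}$ remain independent, symmetric and bounded. Hoeffding's inequality gives
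$$P\Big[u,u'\notin S,\ \ |(J1_Y)_u-(J1_Y)_{u'}|>\ell\sqrt{|Y|}\Big]\le2e^{-c\ell^2},$$
so w.h.p. this occurs for no pair.

On $\Omega$ we have $|Y|\le Cm$. Each planted community contains a node $u'\notin S$ that is not counted in (10). Comparing with this node and using (11), we obtain, for every $u\notin S$,
$$s_u(y)\ge M_0-h_0/2-2\ell\sqrt{|Y|}>0.$$
Hence $y\in\mathcal P$ w.h.p.

Finally let $p=1/2$. The couplings are then identically distributed signs of mean $\theta$, whatever $\sigma$ is. So $J$, and with it $y$, is independent of $\sigma$. Each stability is a sum of $N-1$ signs and is therefore odd, so $s_v(y)\ge1$ for $y\in\mathcal P$.

Since $\sigma\cdot y=-2\sum_{v\in Y}\sigma_v$, we have $E[(\sigma\cdot y)^2\mid y]\le4|Y|$. Thus $|\sigma\cdot y|\le h_0$ w.h.p. By (5), the right side of (2) is then $O(\ell^{-1/2})<1$ for all $v$, and $y\in\mathcal W$. ∎

## VIII. Thresholds and the meaning of $X_w$

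The threshold of DRRN for neglecting cascades is $m=1$. By (7), the size of the second round is governed by
$$m_2=4\sqrt{\frac{m^3\ln(N/m)}{\pi N}}.$$
Under (1), *shifting the ill-defined nodes once therefore leaves every node well defined w.h.p. whenever $m=o((N/\ln N)^{1/3})$.* At $m$ of order $(N/\ln N)^{1/3}$, a second round is needed with probability bounded away from zero.

More generally, Eq. (12) and Theorem 1 show that w.h.p. exactly $k$ rounds move nodes when
$$\frac{2^{k-1}-1}{2^k-1}<\beta<\frac{2^k-1}{2^{k+1}-1}.$$
In terms of the edge probabilities, set
$$\Lambda=\frac{N(p_{\rm in}-p_{\rm out})^2}{4p(1-p)\ln N}\longrightarrow2(1-\beta).$$
Round $k$ appears as $\Lambda$ decreases through $2^k/(2^k-1)$. The first of these values, $\Lambda=2$, is the exact recovery threshold. The later ones, $4/3,\,8/7,\,16/15,\dots$, accumulate at $\Lambda=1$, below which Theorem 3 applies.

Cascades do not change the number of misplaced nodes at leading order. Let $0<\beta<1$ and $y\in\mathcal W\cup\mathcal P$. On $\Omega$ all stabilities in $y$ are at least $-\gamma=-o(h_0)$. So a node with $y_v\ne\operatorname{sgn}M_v$ either has $|M_v|\le h_0$ or is counted in (10). By (3) and (10), w.h.p. there are $o(m)$ such nodes. The moment computation at stage $k=0$ of Sec. IV holds for every $\beta$ and gives $\#\{v:M_v<0\}\sim m$. Hence w.h.p. every such $y$ misplaces $(1+o(1))N(1-X_w)$ nodes.

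## IX. Conclusions

We summarize the results, which concern two equal communities under assumption (1).

• *Cascades are determined by $X_w$.* For $\beta<1/2$, the rounds of simultaneous shifting follow the recursion (7). The range free of cascades extends from one ill-defined node to order $(N/\ln N)^{1/3}$, where it ends.

• *A unique well-defined answer.* For $\beta<1/2$, exactly one correlated partition has no ill-defined node. Every method that returns a correlated well-defined partition, or a correlated Potts local optimum, returns this one. It is thus a natural reference partition for a benchmark.

• *Loss of uniqueness.* For $\beta>1/2$, the number of correlated Potts local optima is $\exp(N^{2\beta-1+o(1)})$. At mean density $1/2$, the same is true of correlated well-defined partitions. They all have the same accuracy to leading order, yet some pairs differ on $N^{2\beta-1+o(1)}$ nodes.

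Several questions remain. For $\beta>1/2$ we have not proved the lower bound for $\mathcal W$ away from mean density $1/2$, where the right side of (2) can no longer be absorbed by parity. The window at $\beta=1/2$ and the true logarithmic factor in Theorem 3 are open. So are the extensions to sparse graphs and to more than two communities.

## Appendix: Standard estimates

*Proof of (3).* Put $\lambda=\theta\sqrt N$. By (2), a node is ill defined in the planted state exactly when $M_v\le-e_v$, and $|e_v|\le\omega$. Under (1), the central limit theorem forces $\lambda\to\infty$, and Hoeffding's inequality gives $\lambda=O(\sqrt\ell)$.

Up to a shift, $g/\omega$ is a sum of independent Bernoulli variables with parameters in $[p_0,1-p_0]$. Tilt it exponentially so that $g$ has mean $j$, and apply the local central limit theorem [20]. For $|j|\le\ell\sqrt N$, the cubic term in the exponent is $O(\ell^3/\sqrt N)$. The mean and variance of $g$ are $\theta N(1+O(N^{-c}))$ and $N(1+O(N^{-c}))$. Hence, uniformly in this range,
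$$P[g=j]\sim\frac{\omega}{\sqrt N}\,\phi\Big(\lambda-\frac j{\sqrt N}\Big),$$
where $\phi$ is the standard normal density. Values outside the range are negligible by Hoeffding's inequality.

Summation gives $P[g\le j]\sim\phi(\lambda)/\lambda$ for $|j|\le6h_0$. In particular $m/N\sim\phi(\lambda)/\lambda$. Therefore $\lambda^2\sim2\ln(N/m)$ and $\sqrt N\phi(\lambda)\sim\chi$, which proves (3).

*Proof of (4) and (5).* A $1/4$-net of the unit sphere and Hoeffding's inequality give
$$P[\,\|(J-EJ)_{UU}\|>t\,]\le2\cdot9^{|U|}e^{-ct^2}.$$
Taking $U$ to be all nodes gives the first bound in (4). A union bound over $U$, with $\theta|U|\le C\sqrt{|U|\ell}$, gives the second.

Next, $e_v=\sigma_v(J\sigma)_v/(N-1)$ and $(EJ)\sigma=-\theta\sigma$. The bounds (5) follow from (4) and from Hoeffding's inequality, respectively.

*Proof of (6).* Let $Z=\#\{v:M_v\le t\}$ and $r=\lceil\ell\rceil$. For a set $U$ of $r$ nodes, the sums $\sum_{u\notin U}J_{vu}$, $v\in U$, are independent. Suppose each is at most $t+\omega r$ with probability at most $a/N$. Then the $r$th factorial moment of $Z$ is at most $a^r$, so
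$$P[Z\ge r+e^{10}a]\le N^{-10}.$$
For $t=h_0$, Eq. (3) allows $a=2m$. For $t=M_0+4\omega$, Hoeffding's inequality allows $a=N^{1-2c}$ with $c$ small.
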